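\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\Np}{N_{\mathrm{pop}}}

\begin{document}
\title{\bf Estimating the basic reproduction number in time-varying auto-regressive models for counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A series of case counts can decline because transmission has been reduced, or because few susceptible people are left. We determine when the counts can tell these causes apart. We add depletion of a susceptible pool of unknown size to the time-varying Poisson autoregression, so that its coefficient function becomes the basic reproduction number. Suppose that this function has smoothness $\beta>2$ and that $N\ge T^{2+\kappa}$ cases are recorded over $T$ generations, for some $\kappa>0$. With no assumption of stability or on the shape of the epidemic, we prove that the basic reproduction number and the attack rate can be estimated consistently if and only if $N=o(T^{(4\beta+1)/3})$. Estimation therefore becomes impossible when there are too many cases. For epidemics whose log-counts are Lipschitz in rescaled time, and $N\ge T^3\log^3T$, we obtain the exact minimax rate, $\min\{1,\,T^{-1/2}+N^{3/(4\beta+1)}/T\}$. The estimators are explicit, and the lower bounds apply to every posterior distribution.
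\end{abstract}

\section{Introduction}

Poisson autoregressions are a standard description of disease incidence \citep{ferland,fokianos}. \citet{roy} let their coefficients vary smoothly in time, put B-spline priors on them, and fitted the resulting models to the first COVID-19 wave in New York City. Local likelihood theory for such models is given by \citet{kristensen} and \citet{bardet}. In all three papers the process is stable and the supply of susceptible people is unlimited.

The purpose of \citet{roy} was to follow the spread through government interventions, and they read the decline of their fitted curves as evidence of containment. An autoregressive coefficient, however, is an \emph{effective} reproduction number. It falls when contacts are reduced, and it also falls when immunity builds up. Interventions act on the \emph{basic} reproduction number, the mean number of secondary cases in a fully susceptible population under current conditions. Their paper closes by proposing to estimate this quantity autoregressively in a time-varying compartmental model. We find out when this can be done and how accurately.

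The question has a long applied history. Autoregressions with depletion were developed by \citet{finkenstadt}. The closest work to ours is that of \citet{koelle}, who fit immunity together with a nonparametric trend in transmission in order to separate intrinsic from extrinsic causes of cholera cycles. The same separation was debated in 2020 \citep{flaxman,okell}. For constant transmission, \citet{baek} show that learning a population size $\Np$ takes at least of order $\Np^{2/3}$ infections, so that the difficulty is a shortage of cases. When transmission may vary, a deterministic compartmental model can reproduce essentially any smooth curve \citep{pollicott}. \citet{sornette} discusses a related ambiguity, between excitation and importation, for Hawkes processes. We know of no consistency theorem or minimax bound for depletion in a stochastic epidemic with nonparametric transmission.

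Our results are governed by the quantity
\begin{equation}\label{eq:eps}
\epsilon_T=N^{3/(4\beta+1)}/T,
\end{equation}
where $T$ is the number of generations, $N$ the number of cases and $\beta$ the smoothness. Theorem~\ref{thm:all} shows that, over all epidemics with $N\ge T^{2+\kappa}$ cases, consistent estimation is possible exactly when $\epsilon_T\to0$. Theorem~\ref{thm:rate} gives the minimax rate $\min\{1,T^{-1/2}+\epsilon_T\}$ for gradual epidemics. Additional cases never improve this rate, and beyond $N=T^{(4\beta+1)/6}$ they worsen it. Theorem~\ref{thm:mix} shows that the obstruction is present around every smooth epidemic curve.

The explanation is that the mean curve need not carry any information about depletion. The information then lies in chance fluctuations: an accidental surplus of cases uses up susceptibles and slows later growth. In a large epidemic these fluctuations are relatively small, and a smooth change in transmission can imitate their effect.

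Several of our ingredients are borrowed. That demographic noise excites oscillations in an epidemic goes back to \citet{bartlett}; see also \citet{alonso}. Our block length is the one used in nonparametric goodness-of-fit testing \citep{ingster}. Hiding a variance behind a random smooth mean is the idea of the lower bound in \citet{wang}. Reporting the smallest parameter value that fits the data is in the spirit of \citet{donoho}. The main new steps are an inequality showing that too small a value of the depletion inflates the residuals, and a pair of priors built from the eigenvectors of the feedback operator.

Section~\ref{model} sets up the model and Section~\ref{est} defines the estimators. The theorems are stated in Section~\ref{theo} and discussed in Section~\ref{disc}. All proofs are in Section~\ref{proofs}.

\section{Modeling}\label{model}

\subsection{Time-varying auto-regressive model with depletion}

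One time step is one generation. Let $X_0$ be a given integer, let $C_t=X_0+\dots+X_t$, and suppose that, for $t=1,\dots,T$,
\begin{equation}\label{eq:model}
X_t\mid\sF_{t-1}\sim\mathrm{Poisson}(\lambda_t),\qquad
\lambda_t=\{\mu(t/T)+a(t/T)X_{t-1}\}\,(1-C_{t-1}/\Np)_+ .
\end{equation}
Here $\mu$ is the importation rate, $a$ is the basic reproduction number, and the last factor is the susceptible fraction. The size $\Np$ of the population at risk is unknown. The choice $\Np=\infty$ gives the TVBARC(1) model of \citet{roy}. We do not impose their constraint $\sup a<1$.

We classify epidemics by their size $N=N_T$, through the observable event
\[
\sE=\{N/2\le C_T\le N\},
\]
and write $n=N/T$. The \emph{depletion} is $d=N/\Np$. The attack rate equals $dC_T/N$, so on $\sE$ estimating it is equivalent to estimating $d$. Put
\[
f=\log a,\quad f_t=f(t/T),\quad S_t(d)=1-dC_{t-1}/N,\quad Y_t=\log(X_t/X_{t-1}).
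\]
Zero counts are replaced by one inside logarithms and denominators. On $\sE$, the logarithm of the effective reproduction number is $g_t=f_t+\log S_t(d)$, and we define the noise $\eta_t$ by
\begin{equation}\label{eq:reg}
Y_t=g_t+\eta_t .
\end{equation}
For a fixed $A>0$, we call the epidemic \emph{gradual} on the event
\[
\sW=\sE\cap\{\max_t|Y_t|\le A/T\}.
\]
This says that the log-counts are Lipschitz in the rescaled time $t/T$.

\subsection{Model properties}

The following heuristic is not used in the proofs, but it explains \eqref{eq:eps}. A change in $d$ can be offset by a change in $f$ that leaves the mean curve intact. Deviations from a gradual mean curve behave like an oscillator of frequency about $\omega=\sqrt{d/T}$, driven by noise of variance $1/n$. On a time scale $h\ll1/\omega$, this feedback raises the variance of $Y$ by a relative amount $\omega^2h^2$. From $T/h$ blocks the variance is measured with relative error $\sqrt{h/T}$, while the roughness of $f$ can add $nh(h/T)^{2\beta}$. These two errors balance when the number of blocks is
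\begin{equation}\label{eq:K}
K=N^{2/(4\beta+1)},
\end{equation}
and the resulting error in $d$ is $K^{3/2}/T=\epsilon_T$. The term $T^{-1/2}$ arises because the frequency $\omega$ can be measured only to within $1/T$.

\section{Estimation}\label{est}

We estimate $d$ within an interval $[0,\bar d]$, where $0<\bar d<1$, and then set
\[
\hat a_t=X_t/\{X_{t-1}S_t(\hat d)\}.
\]
Throughout, $\varrho=1/\log T$ and $m=\lceil\beta\rceil$. Block lengths are rounded down to multiples of $m+1$.

\subsection{A block test}

Given a block length $h$, split $\{1,\dots,h\}$ into $m+1$ equal runs. Let $\phi_i$ be proportional to $(-1)^r\binom mr$ on run $r=0,\dots,m$, with $\sum\phi_i^2=1$. This filter annihilates polynomials of degree less than $m$. Block $j$ is $(s,s+h]$, where $s=jh$ and $1\le j\le T/h-1$. For a sequence $v$, write $[v]_j=\sum_i\phi_iv_{s+i}$.

Given a level $H$ and a constant $B$, call block $j$ \emph{selected} if $H/B\le X_s\le BH$ and $|Y_s|\le\varrho/h$. Define
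\[
Q(d')=H\sum_{j\text{ selected}}\Big\{[Y-\log S(d')]_j^2-\sum_i\phi_i^2/X_{s+i}\Big\}.
\]
Given a weight $w\ge1$, we say that $d'$ \emph{passes the test} $(h,H,w)$ if
\[
Q(d')\le\Upsilon:=M\big\{w\sqrt{N/(Hh)}+HT(h/T)^{2\beta}\big\}.
\]
The large constant $M$ determines the confidence level. Whenever we ask for the smallest value that passes some tests and there is none, we take zero.

\subsection{Arbitrary epidemics}\label{est:all}

Let $\kappa$ be as in Assumption (A.3) below, and put
\[
\delta_T=\max(\epsilon_T,T^{-\kappa/8}),\qquad h_*=T^{1/3}\delta_T^{-2/3},\qquad H_*=\varrho^3N/h_*^2 .
\]

If $\max_tX_t>H_*$, let $t$ be the point of $\{1,\dots,T-1\}$ nearest to a time of maximal count. Let $\hat d$ minimize $|Y_{t+1}-Y_t-\log\{S_{t+1}(d')/S_t(d')\}|$ over $d'\in[0,\bar d]$.

Otherwise take $B=4$. Since $\beta>2$, we can fix $\chi$ and $\nu$ with
\begin{equation}\label{eq:chi}
\frac1{2\beta-1}<\chi<\frac13,\qquad 0<\nu\le\min\Big\{\frac{1-3\chi}4,\ (2\beta-1)\chi-1\Big\}.
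\end{equation}
Let $H_i=2^in/16$ and $h_i=2^{-i\chi}h_*$ for those $i\ge0$ with $H_i\le H_*$. Let $\hat d$ be the smallest $d'\in[0,\bar d]$ that passes all the tests $(h_i,H_i,2^{i\nu})$.

\subsection{Gradual epidemics}\label{est:grad}

Take $B=4e^A$. Let $h_l=2^{-l}T/K$ for those $l\ge0$ with $h_l\ge T^{1/3}/2$. Let $\tilde d$ be the smallest $d'\in[0,\bar d]$ that passes all the tests $(h_l,n,1+l)$. If $\tilde dT\le\varrho^2K^2$, set $\hat d=\tilde d$.

Otherwise let $h$ be the largest number of the form $(m+1)2^l$ not exceeding $c_1\sqrt{T/\tilde d}$, where $c_1$ is a small constant. With this block length put
\[
P_j=\sqrt n\,[e^{-Y_t}]_j,\qquad R_j=\sqrt n\,[e^{-Y_t}C_{t-1}/N]_j .
\]
Let $\hat d$ be the least squares coefficient $\sum_jP_jR_j/\sum_jR_j^2$, projected onto $[0,\bar d]$.

\section{Large-sample properties}\label{theo}

\noindent Assumptions (A): There are constants $\beta>2$, $L>0$, $\bar d\in(0,1)$ and $\kappa\in(0,1]$ such that
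\begin{itemize}
\item[(A.1)] $f=\log a$ has norm at most $L$ in the Sobolev space $H^\beta[0,1]$;
\item[(A.2)] $0\le\mu\le L$ and $0\le d\le\bar d$;
\item[(A.3)] $N\ge T^{2+\kappa}$.
\end{itemize}
Let $\Theta$ be the set of all $\theta=(\mu,a,d,X_0)$ satisfying (A.1) and (A.2). It allows explosive growth, repeated waves and extinction.

\citet{roy} measure error by $T^{-1}$ times the squared Hellinger distance between joint laws. That quantity never exceeds $2/T$, so it does not control the coefficients. We use losses on the parameters themselves,
\[
\ell=|\hat d-d|\qquad\text{or}\qquad \ell=\frac1N\sum_{t=1}^TX_{t-1}|\hat a_t-a(t/T)| .
\]
Up to a bounded factor, the second is the error in the basic reproduction number averaged over cases. \emph{Theorems~\ref{thm:all} and \ref{thm:rate} hold for each of the two losses.}

\medskip
\noindent\underline{Definition}: For an observable event $\mathcal A$ and $r>0$, let
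\[
\sR_T(r,\mathcal A)=\inf_{\text{estimators}}\ \sup_{\theta\in\Theta}\IP_\theta(\ell>r,\ \mathcal A).
\]
A sequence $r_T$ is \emph{attainable on} $\mathcal A$ if $\lim_{D\to\infty}\limsup_T\sR_T(Dr_T,\mathcal A)=0$. It is a \emph{lower bound on} $\mathcal A$ if $\liminf_T\sR_T(cr_T,\mathcal A)\ge1/4$ for some $c>0$.

\medskip
A posterior that contracts uniformly at some rate yields a point estimator with that rate. Our lower bounds therefore hold for every choice of prior.

\subsection{Arbitrary epidemics}

\begin{theorem}\label{thm:all}
Let (A.1)--(A.3) hold.
\begin{itemize}
\item[(a)] If $\epsilon_T\le1$, then $\epsilon_T+T^{-\kappa/8}$ is attainable on $\sE$, by the estimator of Section~\ref{est:all}.
\item[(b)] If $\liminf\epsilon_T>0$, then the constant sequence $1$ is a lower bound on $\sE$.
\end{itemize}
Hence $\sR_T(r,\sE)\to0$ for every $r>0$ if and only if $N=o(T^{(4\beta+1)/3})$.
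\end{theorem}

\subsection{Gradual epidemics}

\begin{theorem}\label{thm:rate}
Let (A.1)--(A.2) hold and let $N\ge T^3\log^3T$. Then
\[
r_T=\min\big\{1,\ T^{-1/2}+N^{3/(4\beta+1)}/T\big\}
\]
is attainable on $\sW$ and is a lower bound on $\sW$. When $\epsilon_T\le1$, the estimator of Section~\ref{est:grad} attains it.
\end{theorem}

Since $\sW\subset\sE$, the two theorems also show that $\epsilon_T$ is the exact rate over arbitrary epidemics when $N\ge T^3\log^3T$ and $T^{-1/8}\le\epsilon_T\le1$. The lower bound $\min(1,\epsilon_T)$ comes from the following stronger statement. For a prior $\Pi$ on $\Theta$, write $\IP_\Pi=\int\IP_\theta\,\Pi(\mathrm d\theta)$.

\begin{theorem}\label{thm:mix}
Let $x$ be a positive $C^\infty$ function on $[0,1]$ with $1/2<\int x<1$, and let $N\ge T^3\log^3T$. There are constants $c,C>0$ with the following property. Whenever $1/T\le d\le c\min(1,\epsilon_T)$, there are priors $\Pi_0$ and $\Pi_1$ on $\Theta$, under which the depletion equals $0$ and $d$ respectively, such that
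\[
\|\IP_{\Pi_0}-\IP_{\Pi_1}\|_{\rm TV}\le Cd/\epsilon_T+o(1).
\]
Under both, $\max_t|X_t/n-x(t/T)|\to0$ and $\max_t|TY_t-(\log x)'(t/T)|\to0$ in probability.
\end{theorem}

In particular, the shape of a single gradual wave need not reveal even the direction in which transmission changed.

\begin{corollary}\label{cor:wave}
Let $x$ and $N$ be as in Theorem~\ref{thm:mix}, with $(\log x)''<0$ on $[0,1]$. There are priors $\Pi_0$, with no depletion and $a$ strictly decreasing, and $\Pi_1$, with $a$ strictly increasing, that both produce the curve $x$ and satisfy $\|\IP_{\Pi_0}-\IP_{\Pi_1}\|_{\rm TV}\to0$.
\end{corollary}

\subsection{Stable epidemics}

Some lower limit on $N$, such as (A.3), is necessary. In the parameter space of \citet{roy} we have $N\asymp T$, and consistent estimation fails there too.

\begin{proposition}\label{prop:stable}
Let $\mu$ and $a$ be positive and $C^\infty$ with $\sup a<1$, let $X_0=0$, and put $F(u)=\int_0^u\mu/(1-a)$. For small fixed $\tau>0$, the laws of the data under
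\[
(\mu,\ a,\ \Np=\infty)\qquad\text{and}\qquad\Big(\frac{\mu}{1-\tau F},\ \frac a{1-\tau F},\ \Np=T/\tau\Big)
\]
are within $C\tau+o(1)$ in total variation.
\end{proposition}

\section{Discussion}\label{disc}

The effective reproduction number becomes easier to estimate as an epidemic grows. The basic reproduction number does not. It cannot be estimated consistently when $N\asymp T$, it can when $T^{2+\kappa}\le N\ll T^{(4\beta+1)/3}$, and it cannot when $N$ is larger. In the last range, a uniformly valid attribution of a decline to interventions needs outside information, such as a serological survey.

The New York City series has roughly $2\times10^5$ cases over about 35 generations. This gives $\epsilon_T\approx1.7$ for $\beta$ near $2$ and $\epsilon_T\approx0.25$ for $\beta=4$. These figures ignore constants and only indicate that the limitation can matter at realistic sizes.

Several questions remain open. We have not treated $\beta\le2$, or sizes between $T$ and $T^{2+\kappa}$. The term $T^{-\kappa/8}$ in Theorem~\ref{thm:all} is unlikely to be optimal. Our estimators use $\beta$ and $L$, and we have not shown that any posterior attains the rates. The upper bounds assume one lag, Poisson variation and complete reporting. The lower bounds remain valid in any larger model that contains \eqref{eq:model}.

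\section{Proof of Theorems}\label{proofs}

\subsection{General proof strategy}

We first show that the true depletion passes the block test and that noticeably smaller values fail it (Lemma~\ref{lem:test}). The upper bounds then require enough selected blocks and, for the rate $T^{-1/2}$, enough oscillation. For the lower bounds we approximate the model by a linear Gaussian one and match covariances.

The letters $c,C$ without subscripts, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\beta,L,\bar d,\kappa,A$ and on fixed functions named in the statements. Inequalities are asserted for large $T$. By (A.1), $f$ and $f'$ are bounded. On $\sE$, the sequence $g$ is therefore bounded and has bounded total variation.

\subsubsection{Noise}

Let $r(k)=\mathrm{sgn}(k-\lambda)[2\{k\log(k/\lambda)-k+\lambda\}]^{1/2}$ and let $\zeta$ be standard normal. The Poisson limit of the inequalities of \citet{zubkov} is
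\[
\IP\{\zeta\le r(k)\}\le\IP\{\mathrm{Poisson}(\lambda)\le k\}\le\IP\{\zeta\le r(k+1)\},\qquad k\ge0 .
\]
The Poisson quantile transform of $\zeta$ is thus within $1$ of $r^{-1}(\zeta)$, where $r^{-1}=0$ below $-\sqrt{2\lambda}$. Also $r^{-1}(\zeta)=\lambda+\sqrt\lambda\zeta+O(\zeta^2)$ uniformly in $\lambda$, by scaling. So we may generate the process from independent standard normals $\zeta_t$, with $\sF_t=\sigma(\zeta_1,\dots,\zeta_t)$ and
\begin{equation}\label{eq:couple}
|X_t-\lambda_t-\sqrt{\lambda_t}\,\zeta_t|\lesssim1+\zeta_t^2 .
\end{equation}
The event $\sG=\{\max_t|\zeta_t|\le2\sqrt{\log T}\}$ has probability at least $1-2/T$. On $\sG\cap\sE$, whenever $\max(X_{t-1},X_t)\ge T$,
\begin{equation}\label{eq:eta}
X_{t-1}\asymp\lambda_t\asymp X_t,\qquad \eta_t=\zeta_t/\sqrt{\lambda_t}+O(\log T/\lambda_t).
\end{equation}

On $\sE$ we have $X_{t-1}|\hat a_t-a(t/T)|\lesssim|X_t-\lambda_t|+1+X_{t-1}|\hat d-d|$. By \eqref{eq:couple} and Cauchy--Schwarz, on $\sG\cap\sE$ the second loss is at most $C|\hat d-d|+C\sqrt{T\log T/N}$. The last term is $o(T^{-1/2})$, so it suffices to prove the upper bounds for $|\hat d-d|$.

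We shall use the following consequence of the exponential supermartingale. Suppose that $\IE(e^{ze_j}\mid\text{past})\le e^{Cz^2}$ for all real $z$ and that $U_j$ is predictable. Then, for all $z,y>0$,
\begin{equation}\label{eq:super}
\IP\Big(\Big|\sum U_je_j\Big|>Cz\sum U_j^2+y/z\Big)\le2e^{-y}.
\end{equation}

\subsubsection{One block}

Until the end of Section~\ref{sec:up2} we have $\epsilon_T\le1$, so that $\log N\lesssim\log T$. We only use pairs $(h,H)$ with
\begin{equation}\label{eq:stand}
H\ge n/16,\qquad \bar J:=N/(Hh)\ge\log^2T .
\end{equation}
By (A.3), both $h/H$ and $N/H^2$ are $O(T^{-\kappa})$.

Consider a block $(s,s+h]$ with $H/B\le X_s\le BH$. Call it \emph{calm} if $|\log(X_t/X_s)|\le3\varrho$ throughout. For $t$ in the block, let $\sigma_t$ be $\sqrt{H/\lambda_t}$ clipped to the interval $\sqrt{H/X_s}\,[1-3\varrho,1+3\varrho]$. On all other blocks let $\sigma_t=0$. Thus $\sigma_t$ is bounded and predictable. Put
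\[
W_i=\sum_{l\le i}\sigma_{s+l}\zeta_{s+l},\qquad \xi_j=1+h^{-1/2}\max_{i\le h}|W_i| .
\]
Given $\sF_s$, the variable $\xi_j$ has sub-Gaussian tails. At a cost of $O(1/T)$ in probability for each pair $(h,H)$, we include $\max_j\xi_j\le\log T$ in the event $\sG$. On $\sG\cap\sE$ the clipping is inactive in a calm block, and there \eqref{eq:eta} gives
\begin{equation}\label{eq:eta2}
\sqrt H\eta_t=\sigma_t\zeta_t+O(\log T/\sqrt H).
\end{equation}

Let $(\bar X_t,\bar C_t)$ be the noise-free continuation from $(X_s,C_s)$, defined by
\[
\bar X_t=e^{f_t}\bar X_{t-1}(1-d\bar C_{t-1}/N)_+,\qquad \bar C_t=\bar C_{t-1}+\bar X_t .
\]
Fix $y_0\in(1,1/\bar d)$ and let $\bar y_t=\min(\bar C_{t-1}/N,y_0)$. These quantities are $\sF_s$-measurable.

\begin{lemma}\label{lem:block}
Suppose that $\vartheta=dHh^2/N$ is below a small constant. On $\sG\cap\sE$, in every calm block, $\bar y_t=\bar C_{t-1}/N$ and
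\[
X_{s+i}-\bar X_{s+i}=X_sH^{-1/2}\big\{W_i+O\big((\varrho+\vartheta)\sqrt h\,\xi_j\big)\big\},\qquad 1\le i\le h.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i=\log(X_{s+i}/\bar X_{s+i})$, and suppose that $\Delta^*=\max_{l<i}|\Delta_l|\le\varrho$. Before time $s+i$ we then have $|C_t-\bar C_t|\lesssim Hh\Delta^*=o(N)$. By \eqref{eq:reg},
\[
\Delta_i=\sum_{l\le i}\eta_{s+l}+O(\vartheta\Delta^*).
\]
By \eqref{eq:eta2} the sum is $H^{-1/2}\{W_i+O(\varrho\sqrt h)\}$. For small $\vartheta$ it follows that $\max_{l\le i}|\Delta_l|\lesssim\sqrt{h/H}\,\xi_j=o(\varrho)$, so the supposition holds for all $i$ by induction. Finally, $X_{s+i}-\bar X_{s+i}=X_s\Delta_i\{1+O(\varrho)\}$.
\end{proof}

The Bramble--Hilbert lemma in the fractional form of \citet{dupont}, together with Sobolev embedding, says that on an interval $I$ the function $f$ is within $C|I|^{\beta-1/2}|f|_{H^\beta(I)}$ of a polynomial of degree less than $m$, in the supremum norm. The squared seminorms over disjoint intervals sum to at most $CL^2$. Hence
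\begin{equation}\label{eq:bias}
\sum_j[f]_j^2\lesssim T(h/T)^{2\beta}.
\end{equation}
The same bound holds for $e^{-f}$, because $H^\beta$ is a Banach algebra.

\subsubsection{Test construction}

\begin{lemma}\label{lem:test}
Let $J$ be the number of selected blocks and let $\pi=J/\bar J$. Let $M$ exceed a sufficiently large constant. Outside an event of probability $O((Mw)^{-2}+T^{-1})$, the following hold whenever $\sE$ occurs and all selected blocks are calm.
\begin{itemize}
\item[(i)] $Q(d)\le\Upsilon$.
\item[(ii)] If $dHh^2\le\varrho N$, then $Q(d')\ge c(d-d')h\pi-\Upsilon$ for all $d'\in[0,d]$.
\end{itemize}
\end{lemma}

\begin{proof}
We work on $\sG$. A calm selected block contains at least $cHh$ cases, so $J\le C\bar J$. We may therefore let all sums run over the first $C\bar J$ selected blocks. Selection is decided at the start of a block. By Doob's inequality, a martingale over these blocks with bounded conditional variances stays below $cMw\sqrt{\bar J}$ in absolute value, for any prescribed $c$, except with probability $O((Mw)^{-2})$. We call such terms, and terms that are $O(\sqrt{\bar J})$, \emph{negligible}. A fixed number of them sum to at most $\Upsilon/2$.

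\emph{Decomposition.} Write
\[
\log(1-dy)-\log(1-d'y)=-(d-d')F(y).
\]
The derivative $F'(y)=\{(1-dy)(1-d'y)\}^{-1}$ is increasing, Lipschitz, and between $1$ and $C$ on $[0,y_0]$. By \eqref{eq:reg} and \eqref{eq:eta2},
\[
\sqrt H\,[Y-\log S(d')]_j=e_j+U_j+V_j+r_j,
\]
where $e_j=[\sigma\zeta]_j$, $|r_j|\lesssim\sqrt{h/H}\log T$, and
\[
U_j=\sqrt H\,[f_t-(d-d')F(\bar y_t)]_j,\qquad V_j=-(d-d')\sqrt H\,[F(C_{t-1}/N)-F(\bar y_t)]_j .
\]
The variable $U_j$ is $\sF_s$-measurable, and $|e_j|\lesssim\xi_j$.

\emph{Negligible terms.} Put $v_j=\sum_i\phi_i^2\sigma_{s+i}^2$. The martingale $\sum(e_j^2-v_j)$ is negligible. The sums of $|e_jr_j|$, of $r_j^2$ and of $|v_j-H\sum_i\phi_i^2/X_{s+i}|$ are also negligible, because they are at most a constant times
\[
\bar J\sqrt{h/H}\log^2T=\sqrt{\bar J}\,\sqrt N\log^2T/H .
\]
Next apply \eqref{eq:super} to each $d'$ in a grid of mesh $N^{-3}$. Both $U_j$ and its derivative in $d'$ are $O(\sqrt N)$. Hence, with probability $1-O(1/T)$ and for all $d'$ simultaneously,
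\begin{equation}\label{eq:Ue}
\Big|\sum U_je_j\Big|\le\frac14\sum U_j^2+C\log T .
\end{equation}
The term $C\log T$ is negligible by \eqref{eq:stand}. For $d'=d$ we have $V_j=0$, so (i) follows from \eqref{eq:bias} and \eqref{eq:Ue}.

For (ii), use \eqref{eq:Ue} and $(U+V+r)^2\ge U^2/2-2V^2-2r^2$. Up to negligible terms,
\begin{equation}\label{eq:Qlow}
Q(d')\ge2\sum e_jV_j-2\sum V_j^2 .
\end{equation}

\emph{The sign of the cross term.} Let $\Phi_l=\phi_1+\dots+\phi_l$. Then $\Phi_h=0$, $|\Phi_l|\le\sqrt h$ and $\sum_l\Phi_l^2\asymp h^2$. Summation by parts gives
\[
\sum_i\phi_i\sum_{l<i}W_l=-\sum_l\Phi_lW_l .
\]
Over a block $F'$ changes by $O(1/\bar J)$. With $\vartheta'=(d-d')Hh^2/N\le\varrho$, Lemma~\ref{lem:block} therefore yields
\[
V_j=\vartheta'\{F'(C_s/N)\Psi_j+O(\varrho\xi_j)\},\qquad \Psi_j=\frac{X_s}{Hh^2}\sum_l\Phi_lW_l=O(\xi_j).
\]
Since $\IE(e_jW_l\mid\sF_s)=(H/X_s)\{\Phi_l+O(\varrho\sqrt h)\}$, we obtain
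\[
\IE(e_j\Psi_j\mid\sF_s)=h^{-2}\sum_l\Phi_l^2+O(\varrho)\ge c .
\]
The martingales obtained by centering $e_j\Psi_j$ and $\xi_j^2$ are negligible and do not depend on $d'$. The weights $F'(C_s/N)$ are bounded, at least $1$, and monotone in $j$. By Abel summation, uniformly in $d'$ and up to negligible terms, the right side of \eqref{eq:Qlow} is at least $\vartheta'(c-C\varrho)J$. As $\vartheta'J=(d-d')h\pi$, this proves (ii).
\end{proof}

\subsubsection{An energy identity}

From now on, $\omega=\sqrt{d/T}$ and $k=\omega T=\sqrt{dT}$. We shall twice meet a recursion of the form
\begin{equation}\label{eq:osc}
p_t=p_{t-1}-\omega^2\alpha_tq_{t-1}+u_t,\qquad q_t=q_{t-1}+\gamma_tp_t,
\end{equation}
in which $\alpha_t,\gamma_t\asymp1$ have increments $O(1/T)$. Define the quadratic form
\[
E_t(p,q)=\gamma_tp^2+\omega^2\alpha_tq^2-\omega^2\alpha_t\gamma_tpq .
\]
As $\omega\to0$, we have $E_t(p,q)\asymp p^2+\omega^2q^2$ and $E_t(p,q)=\{1+O(1/T)\}E_{t-1}(p,q)$. Direct substitution gives
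\begin{equation}\label{eq:energy}
E_t(p_t,q_t)=E_t(p_{t-1},q_{t-1})+\gamma_t(2p_{t-1}-\omega^2\alpha_tq_{t-1})u_t+\gamma_tu_t^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:all}(a)}

We work on $\sG\cap\sE$. The definitions of $\delta_T$ and $h_*$ give
\begin{equation}\label{eq:hstar}
\frac{\sqrt T}{h_*^{3/2}}\asymp\delta_T,\qquad \frac{Nh_*^{2\beta-1}}{T^{2\beta}}\le\delta_T,\qquad \frac{h_*^2}T\le\delta_TT^{-1/24},\qquad\frac{h_*^3}{\sqrt N}\le\delta_TT^{-\kappa/8}.
\end{equation}

\emph{Case 1: $\max_tX_t>H_*$.} By \eqref{eq:eta}, the three counts used by the estimator are all at least $cH_*$. At $d'=d$ the criterion is therefore $O(1/T+\sqrt{\log T/H_*})$. The function $d'\mapsto\log\{S_t(d')/S_{t+1}(d')\}$ has derivative at least $X_t/N$. Hence
\[
|\hat d-d|\lesssim\frac N{H_*}\Big(\frac1T+\sqrt{\frac{\log T}{H_*}}\Big)=\frac{h_*^2\log^3T}T+\frac{h_*^3\log^5T}{\sqrt N}=o(\delta_T).
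\]

\emph{Case 2: $\max_tX_t\le H_*$.} We first show that most cases occur when $g_t$ is close to zero. By \eqref{eq:couple},
\[
X_t-X_{t-1}=(e^{g_t}-1)X_{t-1}+O\big(\sqrt{X_{t-1}\log T}+\log T\big).
\]
Multiply by $g_t$ and sum. The left side becomes $O(H_*)$ by Abel summation, and $g_t(e^{g_t}-1)\ge cg_t^2$. It follows that
\[
\sum_tg_t^2X_{t-1}\lesssim H_*+T\log T .
\]
So the times with $|g_t|>\varrho/(2h_*)$ contribute $O(\varrho N+h_*^2T\log^3T)=o(N)$ to $\sum_tX_{t-1}$. The times with $X_{t-1}<n/16$ contribute at most $N/16$, and those outside $(h_*,T-h_*]$ contribute $O(h_*H_*)=o(N)$. Call the remaining times \emph{good}. They contribute at least $N/4$.

Next, $|g_{t+1}-g_t|\lesssim1/T+H_*/N\lesssim\varrho^3/h_*^2$. Also $|\eta_t|\lesssim T^{-1/2}\le\varrho^3/h_*$ whenever $\max(X_{t-1},X_t)\ge n/100$. Induction forward in time shows that $|Y_t|\le2\varrho/h_i$ throughout a block selected by test $i$, so this block is calm. Induction backward in time shows that if $t$ is good and $H_i\le X_{t-1}<2H_i$, then the block containing $t$ is selected by test $i$.

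Let $\pi_i$ and $\Upsilon_i$ refer to test $i$. We have shown that $2\sum_i\pi_i\ge1/4$. Hence $\pi_i\gtrsim2^{-i\nu}$ for some $i$.

Every test has $h_i\to\infty$, satisfies \eqref{eq:stand}, and has $dH_ih_i^2\le\varrho N$. So Lemma~\ref{lem:test} applies to all of them, outside an event of probability $O(M^{-2})+o(1)$. Part (i) gives $\hat d\le d$. By \eqref{eq:chi} and \eqref{eq:hstar},
\[
\Upsilon_i/h_i\lesssim M\delta_T\big\{2^{i(\nu-1/2+3\chi/2)}+2^{i(1-(2\beta-1)\chi)}\big\}\lesssim M\delta_T2^{-i\nu}.
\]
Part (ii), for the index found above, gives $d-\hat d\lesssim\Upsilon_i/(h_i\pi_i)\lesssim M\delta_T$.\qed

\subsection{Proof of the upper bound in Theorem \ref{thm:rate}}\label{sec:up2}

If $\epsilon_T>1$, constant estimators suffice. So let $\epsilon_T\le1$, which means $T/K\ge T^{1/3}$. Note that $K$ grows at least like a power of $T$. On $\sW$ all counts lie in $[n/B,Bn]$, and all blocks used below are selected and calm at level $H=n$. The symbols $O_P$ are uniform over $\Theta$ and refer to events intersected with $\sW$.

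\subsubsection{The first stage}

We have $\pi\asymp1$ and $N(h_l/T)^{2\beta}\le\sqrt K\le\sqrt{T/h_l}$. Let $l$ be the first index with $dh_l^2\le\varrho T$; the last index always qualifies. By Lemma~\ref{lem:test}, outside an event of probability $O(M^{-2})+o(1)$,
\[
0\le d-\tilde d\lesssim M(1+l)\sqrt T/h_l^{3/2}.
\]
If $l=0$, this bound is $O(M\epsilon_T)$. If $l\ge1$, then $dT\gtrsim\varrho K^2$ and $h_l\asymp\sqrt{\varrho T/d}$, so the bound is $O(Md(dT)^{-1/4}\log^2T)=o(d)$.

Thus the estimator can stop at the first stage only if $l=0$, and then its error is $O(M\epsilon_T)$. If it continues, then $k\ge\varrho K$ and $d/2\le\tilde d\le d$. In that case $h$ is one of at most two non-random numbers, each with $c_1/2\le\omega h\le2c_1$. It suffices to analyze the second stage for one such number.

\subsubsection{The second stage}

Write $|\cdot|$ for the Euclidean norm over the $O(k)$ blocks. Since $e^{-Y_t}S_t(d)=e^{-f_t-\eta_t}$, equations \eqref{eq:eta2} and \eqref{eq:bias} give
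\[
P_j-dR_j=e_j+b_j,\qquad e_j=-[e^{-f}\sigma\zeta]_j,\qquad |b|\lesssim1+\sqrt Nk^{-\beta}.
\]
Let $\psi(y)=y/(1-dy)$, so that $R_j=\sqrt n\,[e^{-f_t-\eta_t}\psi(C_{t-1}/N)]_j$. Abel summation shows that $e_j=O(\xi_j)$ and that
\begin{equation}\label{eq:R}
dR_j=d\sqrt n\,[e^{-f_t}\psi(C_{t-1}/N)]_j+O(\xi_j).
\end{equation}
By Lemma~\ref{lem:block}, $dR_j=U_j+O(\xi_j)$, where $U_j=d\sqrt n\,[e^{-f_t}\psi(\bar y_t)]_j$ is predictable. Apply \eqref{eq:super} with $z=1/k$, and use $\sum\xi_j^2=O_P(k)$. This gives $|\sum_jdR_je_j|\lesssim|dR|^2/k+O_P(k)$. Hence
\[
\frac{|\hat d-d|}d\lesssim\frac{|b|}{|dR|}+\frac1k+\frac{O_P(k)}{|dR|^2}.
\]
The next lemma shows that $1/|dR|=O_P(1/k)$. As $d=k^2/T$ and $\varrho K\le k\le\sqrt T$, we conclude that
\[
|\hat d-d|=O_P\Big(\frac{k+\sqrt Nk^{1-\beta}}T\Big)=O_P\Big(T^{-1/2}+\frac{K^{5/4}\log^\beta T}T\Big)=O_P(T^{-1/2}+\epsilon_T).
\]

\begin{lemma}\label{lem:osc}
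In this setting, $\IP(\sW,\ |dR|^2\le\delta k^2)\le C\sqrt\delta+o(1)$ for every small $\delta>0$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the intersection of the stated event with $\sG$ and $\{\sum\xi_j^2\le k^{3/2}\}$. Take an independent copy of the process, marked by primes. It is enough to show that $\IP(\mathcal B)^2=\IP(\mathcal B\cap\mathcal B')\lesssim\delta$. We work on $\mathcal B\cap\mathcal B'$.

Put
\[
p_t=\sqrt n\log(X_t/X_t'),\qquad q_t=(C_t-C_t')/\sqrt n .
\]
The function $f$ cancels in this difference, and \eqref{eq:osc} holds exactly. Here $n\gamma_t$ is the logarithmic mean of $X_t$ and $X_t'$, and $1/\alpha_t$ is the logarithmic mean of $S_t(d)$ and $S_t'(d)$. The forcing is
\[
u_t=\sqrt n(\eta_t-\eta_t')=u_t^0+O(\log T/\sqrt n),\qquad u_t^0=\sigma_t\zeta_t-\sigma_t'\zeta_t' .
\]
On $\sW\cap\sW'$ the coefficients satisfy the conditions stated after \eqref{eq:osc}. Write $E_t=E_t(p_t,q_t)$.

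\emph{Small contrasts force small energy.} Consider blocks $j$ and $j+1$, starting at $s$, and let $\bar\xi$ be the sum of their four $\xi$-values. Over these blocks the partial sums of $u_t$ are $O(\sqrt h\,\bar\xi)$, the coefficients change by $o(1)$, and $\omega h\asymp1$. Apply Gronwall's inequality to $(p_t,\omega q_t)$, comparing it with the unforced oscillator whose coefficients are frozen at time $s$. For $0\le i\le2h$ this gives
\[
E_{s+i}\lesssim E_s+h\bar\xi^2,\qquad \omega q_{s+i}=D\cos(\omega'i+\varphi)+o(D)+O(\sqrt h\,\bar\xi),
\]
where $D\asymp\sqrt{E_s}$, $\omega'=\omega\sqrt{\alpha_s\gamma_s}$ and $\varphi$ is a phase. For small $c_1$ we have $c\le\omega'h\le1$. By \eqref{eq:R},
\[
d(R_j-R_j')=\omega^2\Big[\frac{e^{-f_t}\,q_{t-1}}{S_t(d)S_t'(d)}\Big]_j+O(\bar\xi),
\]
and likewise for $j+1$. The factor multiplying $q_{t-1}$ is of order one and changes by $o(1)$. The gain of the filter at frequency $\omega'$ is of order
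\[
h^{-1/2}\,|1-e^{\mathrm i\omega'h/(m+1)}|^{m+1}\big/|1-e^{\mathrm i\omega'}|\asymp\sqrt h .
\]
The two blocks see phases that differ by $\omega'h\in[c,1]$, so the two squared cosines sum to at least a positive constant. Therefore
\[
\omega^2\sum_{i=0}^hE_{s+i}\lesssim d^2(R_j-R_j')^2+d^2(R_{j+1}-R'_{j+1})^2+\bar\xi^2 .
\]
Summing over blocks and using $k=\omega T\to\infty$, we obtain
\begin{equation}\label{eq:small}
\sum_{h\le t\le T/2}E_t\le C\delta T^2 .
\end{equation}

\emph{Noise makes the energy grow.} In \eqref{eq:energy}, replace $u_t$ by $u_t^0$, and replace $\gamma_t$ by $\gamma_{t-1}$ in the cross term. Since $T\log^2T/n\to0$, this costs at most $CE_{t-1}/T+o(1)$. So, for $t>h$,
\[
E_t\ge(1-C/T)E_{t-1}+\gamma_{t-1}(2p_{t-1}-\omega^2\alpha_tq_{t-1})u_t^0+c(u_t^0)^2-o(1).
\]
Given the past, $u_t^0$ is centered normal with variance of order one. Its coefficient is predictable, and we set it to zero wherever it is undefined. Summing and using \eqref{eq:small}, for $t\le T/2$ we get
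\[
E_t\ge c(t-h)-C\delta T+\mathcal M_t .
\]
Here $\mathcal M$ is a martingale whose predictable variation is at most $C\sum(1+E_{t-1})\lesssim\delta T^2$. For small $\delta$ this contradicts \eqref{eq:small} unless $\max_t|\mathcal M_t|\ge cT$. By Kolmogorov's inequality for the martingale stopped before its variation exceeds $C\delta T^2$, that has probability $O(\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

Take $\mu=0$ and let $X_0$ be the integer nearest to $nx(0)$. Write $x_t=x(t/T)$ and $\bar S_t=1-(d/T)\sum_{0\le s<t}x_s$.

\subsubsection{Linear response}

For $y\in\mathbb R^T$ define
\[
p_t(y)=\sum_{r=1}^tx_r^{-1/2}y_r,\qquad q_t(y)=\sum_{s=1}^tx_sp_s(y),\qquad(\Omega y)_t=\omega^2x_t^{1/2}\bar S_t^{-1}q_{t-1}(y).
\]
We encode a path by $y$ through
\begin{equation}\label{eq:code}
X_t=nx_t+\sqrt n\,x_tp_t(y).
\end{equation}
This bijection does not depend on $d$. Under it, $S_t(d)=\bar S_t\{1-(\Omega y)_t/\sqrt{nx_t}\}$. The feedback matrix $\Omega$ is strictly lower triangular. Let
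\[
G=(I+\Omega)^{-1}-I,\qquad \Gamma=(I+G)(I+G)^\top .
\]

If $y$ is column $r$ of $I+G$, then $p_t(y)$ and $q_t(y)$ satisfy \eqref{eq:osc} with $\alpha_t=1/\bar S_t$, $\gamma_t=x_t$ and $u_t=x_r^{-1/2}\mathbf 1\{t=r\}$. By \eqref{eq:energy} the energy stays bounded. Hence $|p_t(y)|\lesssim1$ and $|G_{tr}|\lesssim\omega$. Consequently, for a standard normal vector $\zeta$,
\begin{equation}\label{eq:G}
\|G\|_F\lesssim k,\qquad \mathrm{Var}\,(G\zeta)_t\lesssim1,\qquad\mathrm{Var}\,p_t((I+G)\zeta)\lesssim T .
\end{equation}

\subsubsection{Gaussian approximation}

Call $z\in\mathbb R^T$ \emph{regular} if $|z_t|\le C\sqrt{\log T}$ and $|p_t(z)|\le C\sqrt{T\log T}$ for all $t$. Then $|(\Omega z)_t|\lesssim d\sqrt{T\log T}$. For regular $z$, choose the transmission values
\begin{equation}\label{eq:f}
f_t=\bar f_t+\frac{z_t}{\sqrt{nx_t}}-\log\Big(1-\frac{(\Omega z)_t}{\sqrt{nx_t}}\Big),\qquad\bar f_t=\log\frac{x_t}{x_{t-1}\bar S_t}.
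\end{equation}
Since $n\ge T^2\log^3T$, we have uniformly in $t$
\begin{equation}\label{eq:fclose}
f_t=\bar f_t+o(d+1/T).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $y=z+(I+G)\zeta$, and round the path \eqref{eq:code} to the nearest integers. Its law is within $o(1)$ in total variation of the law of \eqref{eq:model} with transmission \eqref{eq:f}, uniformly over regular $z$ and $d\in[0,\bar d]$.
\end{lemma}

\begin{proof}
Add independent uniform variables on $(-1/2,1/2)$ to the Poisson counts. We compare the two real-valued processes through their conditional laws.

In the Gaussian process, given the past, $X_t$ is normal with variance $nx_t$ and mean
\[
nx_t+\sqrt n\,x_tp_{t-1}(y)+\sqrt{nx_t}\,\{z_t-(\Omega(y-z))_t\}.
\]
Call the past \emph{typical} if so far $|p_{t-1}(y)|\le C\sqrt{T\log T}$ and $|(\Omega(y-z))_t|\le C\sqrt{\log T}$, for a large $C$. Since $\Omega(y-z)=-G\zeta$, \eqref{eq:G} shows that the Gaussian past is typical at all times with probability tending to one.

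Given the same typical past, the Poisson intensity is
\[
\lambda_t=nx_t\Big(1+\frac{p_{t-1}(y)}{\sqrt n}\Big)e^{z_t/\sqrt{nx_t}}\Big(1-\frac{(\Omega(y-z))_t}{\sqrt{nx_t}-(\Omega z)_t}\Big)+O(1),
\]
where the $O(1)$ accounts for rounding the past. Put $\iota=\sqrt{T\log T/n}$. Expanding the product shows that $\lambda_t$ differs from the Gaussian mean by $O(\iota\sqrt{n\log T})$, and that $\lambda_t/(nx_t)=1+O(\iota)$. So the Kullback--Leibler divergence of $\mathrm N(\lambda_t,\lambda_t)$ from the Gaussian conditional law is $O(\iota^2\log T)$. The sum over $t$ is $O(T^3\log^2T/N)=o(1)$.

By the local limit theorem, a $\mathrm{Poisson}(\lambda)$ variable plus a uniform one is within $O(\lambda^{-1/2})$ of $\mathrm N(\lambda,\lambda)$ in total variation. These errors sum to $O(T/\sqrt n)=o(1)$.

Now modify the Poisson process so that it follows the Gaussian conditional laws once the past stops being typical. The two bounds and Pinsker's inequality show that the modified process is within $o(1)$ of the Gaussian one. The modification therefore takes effect with probability $o(1)$.
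\end{proof}

\subsubsection{Matching the covariances}

Let $e_j$ be orthonormal eigenvectors of
\[
\Gamma^{-1}-I=\Omega+\Omega^\top+\Omega^\top\Omega,
\]
with eigenvalues $\tau_j$ in decreasing order of absolute value. The eigenvalues of $\Gamma$ are $1+\nu_j$, where $\nu_j=-\tau_j/(1+\tau_j)$.

We can write $\Omega=k^2D_1V'D_2VD_3$. Here $(Vy)_t=T^{-1}\sum_{r\le t}y_r$ and $V'=V-I/T$. The $D_i$ are diagonal, and the differences of order $l$ of their entries are $O(T^{-l})$ for every $l\ge0$. The $j$th singular values of $V$ and $V'$ are $O(1/j)$. The Weyl inequalities for sums and products give $|\tau_j|\lesssim k^2/j^2+k^4/j^4$.

Our assumptions imply $1\le k\le K/2$. Let $\mathcal V=\{j:|\tau_j|\ge k^2/K^2\}$. Then
\begin{equation}\label{eq:count}
\#\mathcal V\lesssim K,\qquad\sum_{j\notin\mathcal V}\nu_j^2\lesssim k^4/K^3,\qquad\sum_{|\tau_j|\ge1/2}|\nu_j|\lesssim k^2 .
\end{equation}
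For the last bound, note that the sum has $O(k)$ terms and that $|\nu_j|\le3+2|G^\top e_j|^2$, and use \eqref{eq:G}.

We now define the two hypotheses. Under the first, $z$ is centered normal with covariance $\sum_{j\in\mathcal V}\nu_j^+e_je_j^\top$, and \eqref{eq:f} is used with depletion zero, that is, with $\Omega=0$ and $\bar S_t=1$. Under the second, $z$ is centered normal with covariance $\sum_{j\in\mathcal V}\nu_j^-e_je_j^\top$, and \eqref{eq:f} is used with depletion $d$. These covariances are dominated by $\Gamma$ and by $I$ respectively. By \eqref{eq:G}, $z$ is regular with probability tending to one.

In the Gaussian approximation, $y$ is centered normal under both hypotheses, with covariance diagonal in the basis $(e_j)$. For $j\in\mathcal V$ both variances equal $1+\nu_j^+$. For $j\notin\mathcal V$ they are $1$ and $1+\nu_j$. By Pinsker's inequality, \eqref{eq:count} and Lemma~\ref{lem:gauss}, the total variation distance between the two laws of the counts is at most
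\begin{equation}\label{eq:tv}
Ck^2/K^{3/2}+o(1).
\end{equation}
With probability tending to one, $\max_t|y_t|\lesssim\sqrt{\log T}$ and $\max_t|p_t(y)|\lesssim\sqrt{T\log T}$. Through \eqref{eq:code}, this gives the two limits asserted for $X_t$ and $Y_t$.

\subsubsection{Smoothness of the priors}

It remains to extend \eqref{eq:f} to a function satisfying (A.1). Let $r=m+2$, let $\nabla$ denote differencing, and put $\|v\|_s^2=\sum_{l=0}^sT^{2l}|\nabla^lv|^2$ for $v\in\mathbb R^T$. Let $\sI v$ interpolate $v$ at the points $t/T$, by gluing local Lagrange polynomials of degree $r$ with a smooth partition of unity at scale $1/T$. The operator $\sI$ is linear and local, and it reproduces polynomials of degree $r$. Hence
\[
T\|\sI v\|_{H^s}^2\asymp\|v\|_s^2,\qquad s=0,\dots,r .
\]
In particular, the interpolation inequality $\|v\|_s\lesssim\|v\|_r^{s/r}|v|^{1-s/r}$ holds uniformly in $T$.

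The factorization of $\Omega$ gives $\|\Omega v\|_{s+2}+\|\Omega^\top v\|_{s+2}\lesssim k^2\|v\|_s$. Put $\Lambda_j=k/\sqrt{\min(|\tau_j|,1)}\ge k$ for $j\in\mathcal V$. The eigenvalue equation and the interpolation inequality yield
\[
\|e_j\|_r\lesssim\Lambda_j^2\|e_j\|_{r-2}+\Lambda_j^4\|e_j\|_{r-4}\lesssim\Lambda_j^2\|e_j\|_r^{1-2/r}+\Lambda_j^4\|e_j\|_r^{1-4/r}.
\]
Therefore $\|e_j\|_s\lesssim\Lambda_j^s$ for $0\le s\le r$, and $\|\Omega e_j\|_s\lesssim\Lambda_j^s$ for $2\le s\le r$.

Let $Z_1=\sI(z_t/\sqrt{nx_t})$ and $Z_2=\sI((\Omega z)_t/\sqrt{nx_t})$, with $Z_2=0$ under the first hypothesis. Define
\[
f=\sI\bar f+Z_1-\log(1-Z_2).
\]
Interpolate between $H^2$ and $H^r$ for each eigenvector. The coefficients of $z$ are independent, so
\begin{equation}\label{eq:sob}
\IE\big(\|Z_1\|_{H^\beta}^2+\|Z_2\|_{H^\beta}^2\big)\lesssim\frac1N\sum_{j\in\mathcal V}|\nu_j|\Lambda_j^{2\beta}\lesssim\frac{k^2K^{2\beta-1}+k^{2\beta+2}}N .
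\end{equation}
In the last step we used \eqref{eq:count}. Each term with $|\tau_j|<1/2$ is at most $2k^2K^{2\beta-2}$, and the other terms have $\Lambda_j\lesssim k$.

Now $N=K^{2\beta+1/2}$ and $k^2/K^{3/2}=d/\epsilon_T\le1$. Since $\beta>2$, we also have $k^{2\beta}\le K^{3\beta/2}\le K^{2\beta-1}$. So \eqref{eq:sob} is $O(d/\epsilon_T)$. Moreover $\|\sI\bar f\|_{H^\beta}\lesssim d+1/T$, which is below $L/2$ for small $c$. As $H^\beta$ is a Banach algebra, the event that $z$ is regular and $f$ is well defined and satisfies (A.1) has probability at least $1-Cd/\epsilon_T-o(1)$.

Let $\Pi_0$ and $\Pi_1$ be the two priors conditioned on this event. Together with \eqref{eq:tv}, this proves the theorem.\qed

\subsection{Remaining proofs}

\begin{proof}[Lower bounds in Theorems~\ref{thm:all} and \ref{thm:rate}]
Apply Theorem~\ref{thm:mix} with $x\equiv3/4$ and $d=c\min(1,\epsilon_T)$, where $c$ is so small that the total variation distance is at most $1/4$. Under both priors $\sW$ has probability tending to one. The two depletions differ by $d$. By \eqref{eq:fclose}, the values $a(t/T)$ are within $o(d)$ of $1$ under $\Pi_0$ and of $1/\bar S_t$ under $\Pi_1$. On $\sW$ we have $X_{t-1}/N\asymp1/T$, so these two curves are at distance of order $d$ in the second loss. Le Cam's two-hypothesis argument shows that $\min(1,\epsilon_T)$ is a lower bound on $\sW$ for either loss.

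If $\liminf\epsilon_T>0$, then $N\ge T^3\log^3T$ for large $T$, because $\beta>2$. As $\sW\subset\sE$, this proves Theorem~\ref{thm:all}(b). The final assertion of that theorem follows by passing to subsequences.

For the term $T^{-1/2}$, take $z=0$ in \eqref{eq:f} with two depletions: a small constant $d_1$, and $d_2=d_1+cT^{-1/2}$. Then $\Omega_2-\Omega_1=D\Omega_1$ for a diagonal matrix $D$ with entries $O(cT^{-1/2})$. Both Gaussian models have unit conditional variances, and under the first $\Omega_1y=-G_1\zeta$. Their Kullback--Leibler divergence is thus $\frac12\|DG_1\|_F^2\lesssim c^2$, by \eqref{eq:G}. Lemma~\ref{lem:gauss} and the same two-hypothesis argument complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wave}]
The bounds \eqref{eq:tv} and \eqref{eq:sob} used only that $1\le k\le K/2$. Take for $k$ a large constant, and take $K=\log T$. Then \eqref{eq:tv} tends to zero, and \eqref{eq:sob} shows that $f-\sI\bar f$ is $o_P(1/T)$ in $H^\beta\subset C^1$. So $Tf'$ converges uniformly in probability to $(\log x)''<0$ under the first hypothesis, and to $(\log x)''+k^2x>0$ under the second. Condition on these signs and on (A.1).
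\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Under the first law the process is stable. All moments of $X_t$ are bounded, and $\IE C_{t-1}=TF(t/T)+O(1)$. The difference $C_t-\IE C_t$ is a sum of the martingale differences $X_s-\lambda_s$ with bounded non-random weights. Burkholder's inequality gives $\IE\{C_{t-1}-TF(t/T)\}^4\lesssim T^2$. In particular $C_T\le2TF(1)$ with probability tending to one.

Up to the first time that $C_t$ exceeds $2TF(1)$, the ratio of the two intensities is $1+O(\tau|C_{t-1}/T-F(t/T)|)$. The Kullback--Leibler divergence between the two stopped processes is therefore at most
\[
C\tau^2\sum_t\IE\big[\lambda_t\{C_{t-1}/T-F(t/T)\}^2\big]\lesssim\tau^2 .
\]
Pinsker's inequality gives the result.
\end{proof}

\end{document}
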